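# Efficient recovery of daily volatility from curves with an unknown Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a functional stochastic volatility model in which each of $N$ daily curves is a positive multiple of an independent copy of a centered Gaussian process. The process need not be a diffusion and its covariance is unknown. We assume that the number of observations per curve is at least of order $N$ and that the rescaled covariance spectrum has a limit. For every such spectrum, we find the exact asymptotic efficiency bound for the centered log-volatilities. The bound applies to all estimators based on inner products of the curves. On finite grids with unknown eigenvectors, it applies to all estimators. One procedure, built from ridge leverage scores, attains the bound without knowing the spectrum and yields confidence intervals. For fully observed curves with eigenvalues $\lambda_j\sim cj^{-\alpha}$, $\alpha>1$, the bound is explicit. In this family, the distance from a curve to the span of the other curves is an efficient volatility measure if and only if $\alpha=2$, the Brownian case. Its logarithm then has asymptotic variance $1/(2N)$.

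*JEL classification:* C14, C58.

*Keywords:* Adaptive estimation, Free Fisher information, Functional data analysis, Stochastic volatility.

## 1 Introduction

Volatility is latent, so inference about its dynamics rests on how well it can be recovered from prices. In the scalar stochastic volatility model of Taylor (1982), a day's volatility cannot be recovered consistently. Kokoszka, Mohammadi, Wang and Wang (2023) replace the daily return by the curve
$$
R_i(t)=g_i\int_0^t\sigma(u)\,dW_i(u),\qquad t\in[0,1],\tag{1.1}
$$
where the $W_i$ are independent Brownian motions and $\log g_i$ is an autoregression. Quadratic variation then reveals the $g_i$ up to a common factor. Their estimators, and the tests of Kokoszka et al. (2024), are built on this fact.

The diffusion in (1.1) is a strong structural assumption. The functional ARCH model of Hörmann, Horváth and Reeder (2013), for example, leaves the covariance of the innovation curve unspecified. We do the same for stochastic volatility and consider
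$$
R_i=g_iY_i,\qquad i=1,\dots,N,\tag{1.2}
$$
where the $Y_i$ are i.i.d. centered Gaussian curves with an unknown covariance. They may be rough or smooth, and need not have a useful quadratic variation. We ask how accurately the $g_i$ can still be recovered, by which procedure, and what the roughness of the curves contributes.

We answer these questions when the number $m\le\infty$ of observations per curve satisfies $m/N\to\gamma\in(0,\infty]$ and the rescaled covariance spectrum converges. Let $f$ be the limiting density of the logarithms of the positive eigenvalues of the rescaled matrix $(\langle Y_i,Y_j\rangle)$, each eigenvalue having weight $1/N$. With unknown eigenvectors, in the sense of Theorem 3.1, the smallest mean squared error per day for the centered $\log g_i$ is asymptotic to $1/(2N\mathcal I)$, where
$$
\mathcal I=\frac{1-(1-\gamma)_+^3}{3}+\frac{4\pi^2}{3}\int_{\mathbb R}f^3(\ell)\,d\ell .\tag{1.3}
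$$
A single estimator attains this value for every such spectrum. Knowing the eigenvalues therefore brings no first order gain. With a known covariance, the error would be $1/(2m)$, so $N\mathcal I$ is the effective number of observations per day.

For fully observed curves with eigenvalues $\lambda_j\sim cj^{-\alpha}$, the number $\mathcal I$ depends only on $\alpha$. It tends to infinity as $\alpha\downarrow1$ and to $1/3$ as $\alpha\to\infty$. Roughness thus affects the constant but not the rate. For $\alpha=2$, we obtain $\mathcal I=1$, and it is efficient to regress each curve on all the others and report the norm of the residual.

The closest earlier work concerns elliptical distributions, which in infinite dimensions are the Gaussian scale mixtures (Boente, Salibián Barrera and Tyler, 2014). The norm $\|R_i\|$ recovers $g_i$ when no eigenvalue carries a fixed share of the trace, as used by El Karoui (2010). This fails for a fixed covariance operator. For $\gamma<1$, Zhang, Cheng and Singer (2016) show that the weights of the estimator of Tyler (1987) concentrate uniformly at rate $(\log N/N)^{1/2}$. Lau and Ramachandran (2025) give bounds of optimal order for that scatter estimator. We show that its weights are inefficient at every spectrum we consider. For $m\ge N$, Hoff (2016) proves that statistics invariant under all linear changes of coordinates are trivial. None of these papers determines the best accuracy at a given spectrum or an estimator that adapts to it.

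Several of our tools have precedents. Cubic integrals like (1.3) are the free Fisher information of Voiculescu (1993). Jekel (2020) proves convergence of classical to free Fisher information for matrix models with uniformly convex, semiconcave potentials, a class that does not contain ours. Our score is related to the eigenvector overlaps of Ledoit and Péché (2011). Resolvent diagonals are used to learn scales in regularized Tyler estimators (Chen, Wiesel and Hero, 2011) and by Landa and Kluger (2023). Our estimator is a one-step adaptive procedure in the sense of Bickel (1982), with a score fitted by integration by parts, as in Hyvärinen (2005).

Section 2 gathers the known facts that we use. Section 3 presents the assumptions, the procedures and the main theorems. Polynomially decaying spectra are treated in Section 4, and Section 5 concludes. All proofs are in the Supplementary Material.

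## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{diag}A$ for the vector of diagonal entries of $A$. For $v\in\mathbb R^N$, the diagonal matrices with entries $v_i$ and $e^{v_i}$ are $D_v$ and $e^v$. The centering matrix is $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The letters $c,K$ denote positive constants.

We write $X_N=O_*(a_N)$ if $\limsup_N\|X_N\|_{L^p}/a_N<\infty$ for every $p<\infty$. Such bounds are always uniform in any further indices.

**Theorem 2.1** (Marčenko and Pastur, 1967; Silverstein and Bai, 1995). *Let $z_j$ be independent standard normal vectors in $\mathbb R^N$. Suppose $N^{-1}\sum_j\delta_{\tau_j}$ converges weakly to a finite measure $\nu$ on $(0,\infty)$. Then the spectral distribution of $N^{-1}\sum_j\tau_jz_jz_j^\top$ converges weakly, in probability, to a law $\mu$. For $s>0$, the number $r(s)=\int(w+s)^{-1}\mu(dw)$ is the unique positive solution of*
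$$
1-sr=\int\frac{tr}{1+tr}\,\nu(dt).\tag{2.1}
$$

We also use four standard facts.

**(F1)** Let $Z$ be a standard Gaussian matrix with $k$ rows and $n$ columns, and let $T$ be positive semidefinite with finite trace. Then $\|ZTZ^\top\|=O_*(\operatorname{tr}T+k\|T\|)$, also when $n=\infty$. If $k,n\asymp N$ and $n\ge(1+c)k$, then $\|(ZZ^\top)^{-1}\|=O_*(1/N)$. See Section 10.1 of Halko, Martinsson and Tropp (2011).

**(F2)** If $U$ is uniform on $SO(N)$ and $F$ is 1-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(|F(U)-\mathbb EF(U)|>t)\le2e^{-cNt^2}$. See Chapter 5 of Meckes (2019).

**(F3)** Let $F$ be a function of countably many independent variables, and let $F^{(j)}$ be its value after the $j$th is resampled. For $p\ge2$, Burkholder's inequality gives $\|F-\mathbb EF\|_{L^p}^2\le K_p\sum_j\|F-F^{(j)}\|_{L^p}^2$.

**(F4)** A symmetric random matrix $A$ whose law is invariant under orthogonal conjugation has the law of $UD_bU^\top$, where $U$ is uniform on $SO(N)$ and independent of the eigenvalues $b$. Moreover,
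$$
\mathbb E\big[\|\Pi\operatorname{diag}A\|^2\mid b\big]=\frac{2}{N+2}\sum_a(b_a-\bar b)^2 .
$$

## 3 Development and efficient estimation of the model

Set $x_i=\log g_i$. A common factor can be moved between the $g_i$ and the covariance, so the target of estimation is $\theta=\Pi x$. We work with the following conditions. The third is needed only for the lower bound.

1. The $Y_i$ are i.i.d. centered Gaussian elements of a separable Hilbert space of dimension $m\le\infty$. Their covariance $C$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The space and $C$ may depend on $N$.

2. There are numbers $\varrho_N>0$ and a nonzero measure $\nu$ on $(0,\infty)$, with $\int t(1+t)^{-1}\nu(dt)<\infty$, such that $\tau_j=\lambda_j/\varrho_N$ satisfy
$$
\frac1N\sum_j\frac{\tau_j}{1+\tau_j}\varphi(\tau_j)\to\int\frac{t}{1+t}\varphi(t)\,\nu(dt)
$$
for all bounded continuous $\varphi$ on $[0,\infty)$. In addition, $m/N\to\gamma:=\nu(0,\infty)\in(0,\infty]$.

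3. The vector $x$ is independent of the $Y_i$. It has finite second moments and a $C^1$ density $\omega$ with $\mathbb E\|\nabla\log\omega(x)\|^2=o(N^2)$.

**Remark 3.1.** Condition 2 holds for a fixed covariance operator with $\lambda_j\sim cj^{-\alpha}$, $\alpha>1$. One takes $\varrho_N=cN^{-\alpha}$ and obtains $\nu(t,\infty)=t^{-1/\alpha}$. It also holds for the vectors of $m\sim\gamma N$ equispaced increments of (1.1), if $\sigma$ is continuous and positive. Then $\nu/\gamma$ is the law of $\sigma^2$ at a uniform time.

Condition 3 holds for stationary Gaussian autoregressions. It also holds for a rescaled smooth product density on any cube whose side is of larger order than $N^{-1/2}$. Theorem 3.1 is therefore also a local minimax bound around any volatility sequence.

Let $G=(\langle R_i,R_j\rangle)_{i,j\le N}$ be the Gram matrix of the curves. By the Karhunen–Loève expansion,
$$
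G=N\varrho_N\,e^xWe^x,\qquad W=\frac1N\sum_j\tau_jz_jz_j^\top,\tag{3.1}
$$
where the $z_j$ are independent standard normal vectors in $\mathbb R^N$.

**Proposition 3.1.** *Under conditions 1 and 2, the spectral distribution $\mu_N$ of $W$ converges weakly, in probability, to the law $\mu$ determined by (2.1). Moreover, $\mu\{0\}=(1-\gamma)_+$, and the image of $\mu|_{(0,\infty)}$ under the logarithm has a density $f\in L^3(\mathbb R)$.*

Thus (1.3) defines a number $\mathcal I\in(0,\infty)$. Multiplying $\varrho_N$ by a constant only translates $f$ and leaves $\mathcal I$ unchanged.

We next describe two procedures. Both use the data only through $G$.

PROCEDURE A: Let $k=\min(N,\lfloor m/2\rfloor)$. With indices taken modulo $N$, put
$$
\tilde x_i=\log\operatorname{dist}\big(R_i,\operatorname{span}(R_{i+1},\dots,R_{i+k-1})\big),\qquad\tilde\theta=\Pi\tilde x .
$$
If $m\ge2N$, all the other curves are used, and $\tilde x_i=-\frac12\log(G^{-1})_{ii}$.

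PROCEDURE B: Let $\tilde G=e^{-\tilde x}Ge^{-\tilde x}$ and $\psi_s(w)=w/(w+s)$. Fix distinct positive numbers $s_1,s_2,\dots$ with an accumulation point in $(0,\infty)$. For $l,l'\le L=\lceil\log N\rceil$, compute the ridge hat matrices $\Psi_l=\psi_{s_l}(\tilde G)$ and
$$
\hat q_l=\frac{\operatorname{tr}\Psi_l}{N},\qquad\hat d_l=\hat q_l(1-\hat q_l),\qquad\hat\Gamma_{ll'}=\frac{\operatorname{tr}(\Psi_l\Psi_{l'})}{N}-\hat q_l\hat q_{l'} .
$$
Then set
$$
\hat{\mathcal I}=\hat d^\top(\hat\Gamma+N^{-1/5}I)^{-1}\hat d,\qquad\hat c=\frac{(\hat\Gamma+N^{-1/5}I)^{-1}\hat d}{2\hat{\mathcal I}},\qquad\hat\theta=\Pi\Big(\tilde x+\sum_{l\le L}\hat c_l\operatorname{diag}\Psi_l\Big).
$$

In the first theorem, an estimator $\delta$ may use the eigenvalues $\lambda_j$ and the law of $x$.

**Theorem 3.1.** *Suppose conditions 1–3 hold.*

*(i) If $\delta$ is a function of $G$, then*
$$
\liminf_{N\to\infty}\mathbb E\|\delta-\theta\|^2\ge\frac1{2\mathcal I}.\tag{3.2}
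$$

*(ii) If $m<\infty$ for each $N$, then every estimator satisfies (3.2) with the risk replaced by its supremum over the covariances $OCO^\top$, $O$ orthogonal.*

*(iii) If $\gamma<1$ and $\delta$ depends only on the range of $G$, then (3.2) holds with $\mathcal I$ replaced by the strictly smaller number $\gamma(1-\gamma)$.*

Part (iii) covers the estimators that are invariant under linear changes of coordinates, including the one given by Tyler's weights.

**Theorem 3.2.** *Suppose conditions 1 and 2 hold. Let the $g_i$ be arbitrary positive random variables, possibly dependent on the $Y_i$. Then $\hat\theta-\theta$ does not depend on the $g_i$, and*
$$
\|\hat\theta-\theta\|^2\to\frac1{2\mathcal I}\ \text{ in }L^1,\qquad\hat{\mathcal I}\overset{\mathbb P}{\to}\mathcal I .
$$
*For any sequence of days $i=i_N$,*
$$
(2N\hat{\mathcal I})^{1/2}(\hat\theta_i-\theta_i)\overset{\mathcal Law}{\longrightarrow}\mathcal N(0,1).
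$$

The recovered series can be used in place of the latent one.

**Corollary 3.1.** *Suppose conditions 1 and 2 hold. Let $\{x_i\}$ be stationary, independent of the $Y_i$, and have a bounded spectral density. At each fixed lag, the sample autocovariances of $\hat\theta$ and of $x$ differ by $O_P(N^{-1})$. In particular, for a causal AR($p$) model, the Yule–Walker estimators computed from the two series have the same $N^{1/2}$ limit theory.*

The main difficulty is in Theorem 3.1. The score of the Gram matrix is a conditional expectation given all $N$ eigenvalues. Integration by parts identifies only its averages over many neighboring eigenvalues. Oscillations between neighbors could carry further information, and (3.2) would then fail. Lemma A.3 excludes them by a convexity argument. This argument needs no local spectral law and allows unbounded spectra in infinite dimensions.

## 4 Polynomially decaying spectra

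We now take $\nu(t,\infty)=t^{-1/\alpha}$ and write $\mathcal I=\mathcal I(\alpha)$. Fractional Brownian motion with Hurst index $H$ has $\alpha=2H+1$ (Bronski, 2003).

If $\sigma$ in (1.1) is continuous and positive, Sturm–Liouville asymptotics give $\lambda_j\sim(\int_0^1\sigma)^2/(\pi j)^2$, so $\alpha=2$. The same $\nu$ arises when these curves are sampled on a regular grid with $m/N\to\infty$. Indeed, passing to step functions changes $Y_i$ by $O(1/m)$ in mean square. By Mirsky's inequality, this changes the sequence $(\tau_j^{1/2})$ by $O(N^2/m)=o(N)$ in squared $\ell^2$ norm, which preserves condition 2.

**Theorem 4.1.** *Suppose conditions 1 and 2 hold with $\nu(t,\infty)=t^{-1/\alpha}$, $\alpha>1$.*

*(i) The information equals*
$$
\mathcal I(\alpha)=\frac13+\frac4{3\pi}\int_0^{\pi/\alpha}\Big\{\frac{\sin\phi\,\sin\alpha\phi}{\sin(\alpha-1)\phi}\Big\}^3\big\{\cot\phi+(\alpha-1)^2\cot(\alpha-1)\phi-\alpha^2\cot\alpha\phi\big\}\,d\phi,
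$$
*and $1/3<\mathcal I(\alpha)\le1/3+4\pi^2/\{3(\alpha-1)^2\}$.*

*(ii) Procedure A satisfies $\mathbb E\|\tilde\theta-\theta\|^2\to(\alpha-1)/2$.*

*(iii) We have $\mathcal I(\alpha)\ge1/(\alpha-1)$, with equality if and only if $\alpha=2$. Hence Procedure A is efficient exactly when $\alpha=2$. In that case, $(2N)^{1/2}(\tilde\theta_i-\theta_i)\overset{\mathcal Law}{\longrightarrow}\mathcal N(0,1)$.*

**Remark 4.1.** If the increments are known to be independent, as in (1.1), realized variance has mean squared error of order $1/m$ per day. Theorems 3.1 and 4.1 quantify the value of that knowledge. Without information on the eigenvectors, a dense grid of any size is worth $N$ observations per day.

## 5 Summary and further work

Under conditions 1 and 2, daily volatility can be recovered without a diffusion model. Formula (1.3) gives the attainable accuracy at each spectrum, and Procedure B attains it adaptively.

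Our results do not cover non-Gaussian curves, an unknown mean, grids with $m/N\to0$, or fully observed curves whose eigenvalues decay faster than every power. For $m=\infty$, the lower bound is proved only for functions of the Gram matrix. The tuning of Procedure B was chosen to keep the proofs short, and we have not studied it numerically.

---

# Supplementary Material

## A Proofs of the results of Section 3

### A.1 Fundamental results

Conditions 1 and 2 are in force throughout, and $N$ is large. For fixed $\epsilon>0$ and $0<\kappa<\gamma$, condition 2 gives
$$
\sum_j\min(1,\tau_j)\le KN,\qquad\tau_{\lceil\epsilon N\rceil}\le K_\epsilon,\qquad\sum_{j\ge\epsilon N}\tau_j\le K_\epsilon N,\qquad\tau_{\lceil\kappa N\rceil}\ge c_\kappa .\tag{A.1}
$$
Write $W=\sum_aw_au_au_a^\top$ for the spectral decomposition, and put $\beta=(1-\gamma)_+$. For symmetric $H$, the derivative of $\Psi=\psi_s(W)$ in the direction $HW+WH$ is
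$$
(I-\Psi)H\Psi+\Psi H(I-\Psi).\tag{A.2}
$$

**Lemma A.1.** *We have $\mu_N\to\mu$ weakly in probability, and $\mu_N\{0\}\to\mu\{0\}=\beta$.*

PROOF. Let $W^\epsilon$ retain the terms of (3.1) with $\tau_j>\epsilon$, where $\nu\{\epsilon\}=0$. Theorem 2.1 applies to $W^\epsilon$. The normalized traces of $(W+s)^{-1}$ and $(W^\epsilon+s)^{-1}$ differ by at most $\operatorname{tr}(W-W^\epsilon)/(Ns^2)$. The mean of this bound tends to $s^{-2}\int_0^\epsilon t\,\nu(dt)$.

Letting $\epsilon\to0$, we see that $N^{-1}\operatorname{tr}(W+s)^{-1}$ converges in probability to the solution $r(s)$ of (2.1). As $sr(s)\to1$ for $s\to\infty$, the limit $\mu$ is a probability measure.

Now let $s\to0$ in (2.1). Either $r(s)\to\infty$ and $sr(s)\to1-\gamma$, or $r(s)$ stays bounded and $\gamma>1$. In both cases $\mu\{0\}=\beta$. Finally, $W$ has rank $\min(m,N)$. ∎

**Lemma A.2.** *There is a symmetric random matrix $M$, with $\|M\|=O_*(N)$, such that the law of $(W,M)$ is invariant under orthogonal conjugation and*
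$$
\mathbb E\,d\varphi(W)[HW+WH]=\mathbb E\big[\varphi(W)\operatorname{tr}(HM)\big]\tag{A.3}
$$
*for all symmetric $H$ and all bounded smooth $\varphi$ with bounded derivative. If $\psi=1$ or $\psi=\psi_s$, with $s$ fixed, then $N^{-2}\operatorname{tr}(M\psi(W))$ has variance $O(1/N)$.*

PROOF. Put $n=m$ if $\gamma<\infty$, and $n=2N$ if $\gamma=\infty$. Define
$$
Z=(z_1,\dots,z_n),\quad T=D_{(\tau_1,\dots,\tau_n)},\quad S=ZZ^\top,\quad W_0=ZTZ^\top/N,\quad W_1=W-W_0 .
$$
The derivative of $W$ along the vector field $Z\mapsto HZ$ is $HW_0+W_0H$. Gaussian integration by parts along this field produces the factor $\operatorname{tr}\{H(S-nI)\}$. If $\gamma<\infty$, we take $M=S-nI$.

If $\gamma=\infty$, we must also account for $V=HW_1+W_1H$. It is the derivative of $W$ along the field $\frac N2VS^{-1}ZT^{-1}$. The derivative of $S^{-1}Z$ in a direction $\Xi$ is
$$
S^{-1}\Xi-S^{-1}\Xi Z^\top S^{-1}Z-S^{-1}Z\Xi^\top S^{-1}Z .
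$$
Hence the inner product of the field with $Z$, minus its divergence, equals $\frac N2\operatorname{tr}(VJ)$, where $A=ZT^{-1}Z^\top$ and
$$
J=S^{-1}A+S^{-1}AS^{-1}-\{\operatorname{tr}T^{-1}-\operatorname{tr}(S^{-1}A)\}S^{-1}.
$$
To justify integration by parts, replace $S^{-1}$ by $(S+\epsilon I)^{-1}$ and let $\epsilon\to0$, using (F1). We take $M$ to be the symmetric part of $S-nI+\frac N2(W_1J+JW_1)$. By (A.1) and (F1), the matrices $S/N$, $NS^{-1}$, $A/N$ and $W_1$ have norms $O_*(1)$. Hence $\|M\|=O_*(N)$. The invariance is clear from the construction.

Resampling $z_j$, $j\le n$, changes each of $S$, $S^{-1}$, $A$ and $\psi(W)$ by a matrix of rank at most two. It therefore changes $N^{-2}\operatorname{tr}(M\psi(W))$ by $O_*(1/N)$. Resampling $z_j$, $j>n$, changes $W_1$ and $\psi(W)$ by $O_*(\tau_j)$ in trace norm, and the statistic by $O_*(\tau_j/N)$. Since $n+\sum_{j>n}\tau_j^2\le KN$, the variance bound follows from (F3). ∎

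The score matrix is $\eta=\mathbb E[M\mid W]$. By invariance,
$$
\eta=N\sum_ah_au_au_a^\top,
$$
where the $h_a$ are functions of the eigenvalues, and $h_a=h_b$ whenever $w_a=w_b$.

**Lemma A.3.** *There is a random variable $B=O_*(1)$ such that $\max_a|h_a|\le B$. For each $\epsilon>0$, the total variation of $w_a\mapsto h_a$ over the eigenvalues in $[\epsilon,1/\epsilon]$ is at most $K_\epsilon B$.*

PROOF. We show that, for a bounded constant $c_N$ and a random $B_0=O_*(1)$,
$$
\frac{h_a+c_N}{w_a}-B_0w_a\quad\text{is nonincreasing in }w_a>0.\tag{A.4}
$$
This suffices. With $B=1+B_0+\mathbb E[\|M\|/N\mid W]$, we have $|h_a|\le B$. The monotone sequence (A.4) is then bounded by $K_\epsilon B$ on $[\epsilon,1/\epsilon]$, and solving it for $h_a$ gives the variation bound.

The matrix $X=ZT^{1/2}/\sqrt N$ satisfies $XX^\top=W_0$ and has density proportional to $\exp\{-\frac N2\operatorname{tr}(XT^{-1}X^\top)\}$.

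*Case $\gamma<\infty$.* Write $X=\sum_{w_a>0}w_a^{1/2}u_ay_a^\top$. Given $W$, the orthonormal frame $(y_a)$ has density proportional to
$$
\exp\Big\{-\frac N2\sum_aw_a\,y_a^\top T^{-1}y_a\Big\}
$$
with respect to the uniform law. The logarithm of the normalizing constant is convex and symmetric in $(w_a)$. Its partial derivatives are therefore ordered like the $w_a$. Hence $\mathbb E[y_a^\top T^{-1}y_a\mid W]$ is nonincreasing in $w_a$. Since $u_a^\top Su_a=Nw_a\,y_a^\top T^{-1}y_a$, relation (A.4) holds with $c_N=m/N$ and $B_0=0$.

*Case $\gamma=\infty$.* Write $X=W_0^{1/2}O$, where $O$ has orthonormal rows. The density $p$ of $W$ is an integral, over uniform $O$ and the law of $W_1$, of
$$
p_{O,W_1}(W)=c\,\det(W-W_1)^{(N-1)/2}\exp\Big\{-\frac N2\operatorname{tr}\big((W-W_1)OT^{-1}O^\top\big)\Big\}\mathbb I\{W\succ W_1\}.
$$
For fixed $N\ge6$, these functions are $C^2$ with uniformly bounded derivatives. By the Cauchy–Schwarz inequality, the Hessian of the logarithm of a mixture dominates the conditional mean of the Hessians of the logarithms. The exponent above is linear in $W$. Therefore, for symmetric $V$,
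$$
\nabla^2\log p(W)[V,V]\ge-\frac{N-1}2\,\mathbb E\big[\operatorname{tr}(W_0^{-1}VW_0^{-1}V)\mid W\big]\ge-\frac N2B_0\|V\|_F^2,
$$
where $B_0=\mathbb E[\|W_0^{-1}\|^2\mid W]=O_*(1)$ by (A.1) and (F1).

By invariance, $\nabla\log p(W)=\sum_a\zeta_au_au_a^\top$. Differentiating this gradient along rotations of the plane spanned by $u_a,u_b$ shows that $u_au_b^\top+u_bu_a^\top$ is an eigenvector of the Hessian, with eigenvalue $(\zeta_a-\zeta_b)/(w_a-w_b)$. Thus
$$
\frac{\zeta_a-\zeta_b}{w_a-w_b}\ge-\frac N2B_0 .
$$
The field $W\mapsto HW+WH$ has divergence $(N+1)\operatorname{tr}H$. Integrating the left side of (A.3) by parts against $p$ gives $Nh_a=-2w_a\zeta_a-(N+1)$. This proves (A.4) with $c_N=1+1/N$. ∎

Put $q(s)=\int\psi_s\,d\mu=1-sr(s)$, and let $\mathcal S$ be the span of $1$ and all the $\psi_s$. The functions $1,\psi_{s_1},\psi_{s_2},\dots$ already span a dense subspace of $L^2(\mu)$. Indeed, if $\varphi$ is orthogonal to all of them, the Stieltjes transform of $\varphi\,d\mu$ vanishes at every $-s_l$, and hence identically.

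**Lemma A.4.** *There is a unique $h\in L^2(\mu)$ with*
$$
\int h\,d\mu=0,\qquad\int h\psi_s\,d\mu=q(s)\{1-q(s)\},\quad s>0.\tag{A.5}
$$
*For bounded $\mu$-a.e. continuous $\varphi$, we have $N^{-1}\sum_ah_a\varphi(w_a)\to\int h\varphi\,d\mu$ in probability. Moreover, the density $f\in L^3$ exists, and $\int h^2d\mu=\mathcal I$.*

PROOF. Apply (A.3) to $\varphi(W)=\operatorname{tr}(H\Psi)$, where $\Psi=\psi_s(W)$. Sum over an orthonormal basis of symmetric matrices $H$. By (A.2),
$$
\mathbb E\operatorname{tr}(M\Psi)=\mathbb E\big[\operatorname{tr}\Psi\operatorname{tr}(I-\Psi)+\operatorname{tr}\{\Psi(I-\Psi)\}\big].
$$
Also $\mathbb EM=0$. By Lemmas A.1 and A.2, $N^{-1}\sum_ah_a\psi(w_a)$ converges in $L^2$ to $0$ for $\psi=1$, and to $q(1-q)$ for $\psi=\psi_s$.

Since $|h_a|\le B$, the limit is a linear functional on $\mathcal S$ bounded by $K\|\psi\|_{L^2(\mu)}$. The Riesz theorem gives $h$. Convergence for a general $\varphi$ follows by approximation, because $\int(\varphi-\psi)^2d\mu_N\to\int(\varphi-\psi)^2d\mu$ for $\psi\in\mathcal S$.

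To compute $\int h^2d\mu$, let $F(z)=\int\frac{z+w}{z-w}\mu(dw)$. Since $F(-s)=1-2q(s)$, relation (A.5) and analytic continuation give
$$
F^2(z)-1=2\int\frac{z+w}{z-w}\,h(w)\,\mu(dw),\qquad z\notin[0,\infty).\tag{A.6}
$$
Write $F(e^{\ell+i\epsilon})=h_\epsilon(\ell)-2\pi if_\epsilon(\ell)$. The kernel
$$
P_\epsilon(u)=\frac{\sin\epsilon}{2\pi(\cosh u-\cos\epsilon)}
$$
is an approximate identity of mass $1-\epsilon/\pi$. Imaginary parts of $F$ and of (A.6) yield
$$
f_\epsilon(\ell)=\int_{w>0}P_\epsilon(\ell-\log w)\,d\mu,\qquad h_\epsilon(\ell)f_\epsilon(\ell)=\int_{w>0}P_\epsilon(\ell-\log w)\,h\,d\mu .
$$
It follows that $\int h_\epsilon^2f_\epsilon\to\int_{w>0}h^2d\mu$ as $\epsilon\to0$. The upper bound is the Cauchy–Schwarz inequality. The lower bound follows from $h_\epsilon^2\ge2h_\epsilon\varphi-\varphi^2$ with bounded continuous $\varphi$.

Apply Cauchy's theorem to $F^3(e^u)$ on the strip $\epsilon\le\operatorname{Im}u\le\pi$. The function $F$ is real on the upper edge, and tends to $1$ and $2\beta-1$ at the right and left ends. Taking imaginary parts gives
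$$
\int h_\epsilon^2f_\epsilon=\Big(1-\frac\epsilon\pi\Big)\frac{1-(2\beta-1)^3}6+\frac{4\pi^2}3\int f_\epsilon^3 .
$$
Thus the $f_\epsilon$ are bounded in $L^3$. Hence $f\in L^3$ exists and $f_\epsilon\to f$ in $L^3$.

If $\beta>0$, letting $s\to0$ in (A.5) gives $h(0)=\beta-1$. The identity
$$
\beta(1-\beta)^2+\frac{1-(2\beta-1)^3}6=\frac{1-\beta^3}3
$$
now yields $\int h^2d\mu=\mathcal I$. ∎

Lemmas A.1 and A.4 prove Proposition 3.1.

**Proposition A.1.** *We have $N^{-1}\sum_a(h_a-\bar h)^2\to\mathcal I$ in $L^1$. Consequently,*
$$
\mathbb E\|\Pi\operatorname{diag}\eta\|^2\sim2N^2\mathcal I .\tag{A.7}
$$

PROOF. By Lemma A.4, $\bar h\to0$ in probability. The inequality $h_a^2\ge2h_a\psi(w_a)-\psi^2(w_a)$, $\psi\in\mathcal S$, gives $N^{-1}\sum_ah_a^2\ge\mathcal I-o_P(1)$.

For the reverse bound, partition $[0,\infty)$ into $[0,\epsilon)$, $[1/\epsilon,\infty)$ and finitely many intermediate intervals of $\mu$-mass at most $\epsilon'$. This is possible because $\mu$ has no atoms in $(0,\infty)$. Split $N^{-1}\sum_ah_a^2$ into the contribution of the cell means and the variation within cells.

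By Lemma A.4, the first part converges in probability to
$$
\sum_{\mathcal C:\,\mu(\mathcal C)>0}\frac{(\int_{\mathcal C}h\,d\mu)^2}{\mu(\mathcal C)}\le\mathcal I .
$$
Here a null cell contributes at most $B^2\mu_N(\mathcal C)=o_P(1)$. The $h_a$ are equal on the zero eigenvalues. By Lemmas A.1 and A.3, the second part is therefore at most
$$
4B^2\mu\big\{(0,\epsilon)\cup[1/\epsilon,\infty)\big\}+K_\epsilon^2B^2\epsilon'+o_P(1).
$$
Letting $\epsilon'\to0$ and then $\epsilon\to0$ proves convergence in probability. The bound $|h_a|\le B$ gives uniform integrability, and (A.7) follows from (F4). ∎

### A.2 Proof of Theorem 3.1

We use the van Trees argument; see Gill and Levit (1995). We may assume that $\delta=\Pi\delta$ and that $\delta$ has finite risk. Put $\Sigma=\operatorname{diag}\eta+\nabla\log\omega(x)$.

Suppose first that $\delta$ is a smooth compactly supported function of $G$. The derivative of $\delta_i(G)$ in $x_i$ is its derivative in $W$ in the direction $HW+WH$, where $H$ projects on the $i$th coordinate. Relation (A.3) and integration by parts in $x_i$ give
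$$
\mathbb E[\delta_i\eta_{ii}]=\mathbb E\,\partial_{x_i}\delta_i=-\mathbb E[\delta_i\,\partial_i\log\omega(x)].
$$
Thus $\mathbb E\langle\delta,\Sigma\rangle=0$. By density, this extends to every square integrable function of $G$. Since $\eta$ is centered and independent of $x$, we also have $\mathbb E\langle\theta,\Sigma\rangle=-\operatorname{tr}\Pi$. Therefore
$$
\mathbb E\langle\delta-\theta,\Pi\Sigma\rangle=N-1.\tag{A.8}
$$
By (A.7) and condition 3, $\mathbb E\|\Pi\Sigma\|^2\sim2N^2\mathcal I$. The Cauchy–Schwarz inequality proves (i).

For (ii), draw $O$ uniformly from the orthogonal group. The conditional law of $(OR_1,\dots,OR_N)$ given $(x,G)$ depends only on $G$. By Jensen's inequality, replacing $\delta$ by its conditional mean given $G$ does not increase the risk averaged over $O$. Part (i) then applies.

For (iii), let $P$ project on the range of $W$. The estimator is a function of $(x,P)$. In (A.8), we may therefore replace $\eta$ by $\mathbb E[\eta\mid P]$. By invariance, $\mathbb E[S\mid P]$ is a constant multiple of $P$ with trace $Nm$, so $\mathbb E[\eta\mid P]=NP-mI$. By (F4), the right side of (A.7) becomes $2N^2\gamma(1-\gamma)$. Finally, (1.3) gives $\mathcal I>\gamma(1-\gamma)+\gamma^3/3$. ∎

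### A.3 Proof of Theorem 3.2

Let $W_{(i)}$ be the principal submatrix of $W$ indexed by $i,\dots,i+k-1$, and put $\xi_i=(W_{(i)}^{-1})_{ii}$. By the Schur complement formula,
$$
\tilde x_i=x_i-\tfrac12\log\xi_i+\tfrac12\log(N\varrho_N).\tag{A.9}
$$
Hence $\tilde G$, $\tilde\theta-\theta$ and $\hat\theta-\theta$ are functions of $W$ alone.

**Lemma A.5.** *The norm of $W_{(i)}^{-1}$, the median eigenvalues of $W_{(i)}$ and $W$, and $\xi_i^{\pm1}$ are all $O_*(1)$. Moreover, $\xi_i-\mathbb E\xi_i=O_*(N^{-1/2})$.*

PROOF. Since $\lim k/N=\min(1,\gamma/2)<\gamma$, at least $(1+c)k$ of the $\tau_j$ exceed some $c>0$. By (F1), $\|W_{(i)}^{-1}\|=O_*(1)$.

Removing the first $\lfloor k/4\rfloor$ terms in (3.1) leaves a matrix of trace $O_*(N)$, by (A.1). Eigenvalue interlacing then bounds both medians.

Given the eigenvalues $b_a$ of $W_{(i)}$, the variable $\xi_i$ has the law of $\sum_ay_a^2/b_a$, with $y$ uniform on the unit sphere. Retaining the smaller half of the $b_a$, we bound $1/\xi_i$ by the median divided by a beta variable with both parameters close to $k/4$. Hence $1/\xi_i=O_*(1)$.

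Let $t_i=k^{-1}\operatorname{tr}W_{(i)}^{-1}$. By (F2), $\xi_i-t_i=O_*(N^{-1/2})$. Resampling $z_j$ changes $t_i$ by $O_*(\min(1,\tau_j)/N)$, by the rank bound and the resolvent identity. By (F3) and (A.1), $t_i-\mathbb Et_i=O_*(N^{-1/2})$. ∎

In particular, $\mathbb E\xi_i$ is bounded away from zero and infinity, and it does not depend on $i$. It suffices to argue along subsequences on which it converges. We may then replace $\varrho_N$ by $\varrho_N/\mathbb E\xi_i$, which preserves condition 2 and $\mathcal I$. So assume $\mathbb E\xi_i=1$, and put $v_i=-\frac12\log\xi_i$. Lemma A.5 and a union bound over high moments give
$$
\tilde G=e^{-v}We^{-v},\qquad\tilde\theta-\theta=\Pi v,\qquad\|v\|_\infty=O_*(N^{-3/8}),\qquad e^{\|v\|_\infty}=O_*(1).\tag{A.10}
$$

**Lemma A.6.** *Let $\Delta_l=\Pi\operatorname{diag}\Psi_l+2\hat d_l\Pi v$. Then $\langle\Delta_l,\Delta_{l'}\rangle=2\hat\Gamma_{ll'}+O_*(N^{-1/4})$.*

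PROOF. Put $\Psi(t)=\psi_{s_l}(e^{-tv}We^{-tv})$ and $\Psi=\Psi(0)$. Since $0\preceq\Psi(t)\preceq I$, formula (A.2) gives $\|\Psi'(t)\|\le2\|v\|_\infty$ and $\|\Psi''(t)\|\le8\|v\|_\infty^2$. Hence
$$
\|\operatorname{diag}\Psi_l-\operatorname{diag}\Psi+\Lambda v\|\le4\sqrt N\|v\|_\infty^2=O_*(N^{-1/4}),
$$
where $\Lambda_{ij}=2(\Psi_{ii}\mathbb I\{i=j\}-\Psi_{ij}^2)$.

Condition on the eigenvalues of $W$, and let $\bar\Lambda$ be the conditional mean of $\Lambda$. With $q_N=N^{-1}\operatorname{tr}\Psi$, exchangeability and (F4) give
$$
\Pi\bar\Lambda=\{2q_N(1-q_N)+O(1/N)\}\Pi .
$$
For a unit vector $y$ and a sign vector $\varsigma$, the quantity
$$
y^\top\Lambda\varsigma=2\operatorname{tr}\{D_y(I-\Psi)D_\varsigma\Psi\}
$$
is an 8-Lipschitz function of the eigenvector matrix. Apply (F2) with a union bound over the $2^N$ sign vectors and a $1/2$-net of the sphere with at most $5^N$ points. This gives
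$$
\sup_{\|\varsigma\|_\infty\le1}\|(\Lambda-\bar\Lambda)\varsigma\|=O_*(1).
$$
The bound is uniform in $\varsigma$, so it applies to $v/\|v\|_\infty$ although $v$ depends on $W$. Since $|\hat q_l-q_N|\le2\|v\|_\infty$, we obtain
$$
\|\Delta_l-\Pi\operatorname{diag}\psi_{s_l}(W)\|=O_*(N^{-1/4}).\tag{A.11}
$$

If $|\psi|\le2$, then $\|\Pi\operatorname{diag}\psi(W)\|$ is 4-Lipschitz in the eigenvector matrix. By (F2) and (F4), its square is $2\operatorname{Var}_{\mu_N}(\psi)+O_*(N^{-1/2})$. Apply this to $\psi_{s_l}\pm\psi_{s_{l'}}$ and polarize. As $\hat\Gamma_{ll'}=\operatorname{Cov}_{\mu_N}(\psi_{s_l},\psi_{s_{l'}})+O(\|v\|_\infty)$, the claim follows from (A.11). ∎

PROOF OF THEOREM 3.2. By construction,
$$
2\hat d^\top\hat c=1,\qquad\hat c^\top(\hat\Gamma+N^{-1/5}I)\hat c=\frac1{4\hat{\mathcal I}} .
$$
The first identity gives $\hat\theta-\theta=\sum_l\hat c_l\Delta_l$. By Lemma A.6 and the second identity,
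$$
\|\hat\theta-\theta\|^2\le2\hat c^\top\hat\Gamma\hat c+O_*(LN^{-1/4})\|\hat c\|^2\le\frac{1+O_*(N^{-1/20}\log N)}{2\hat{\mathcal I}} .\tag{A.12}
$$

We have $\hat{\mathcal I}=\max_b\{2b^\top\hat d-b^\top(\hat\Gamma+N^{-1/5}I)b\}$. Fix $b$ with finitely many nonzero entries, and put $\psi=\sum_lb_l\psi_{s_l}$. By Lemma A.1, (A.5) and (A.10), the objective converges in probability to $2\int h\psi\,d\mu-\operatorname{Var}_\mu(\psi)$. By density, the supremum of these limits is $\int h^2d\mu$. Hence $\hat{\mathcal I}\ge\mathcal I-o_P(1)$.

Next, $\hat{\mathcal I}\ge\hat d_1^2/2$. By interlacing, $W$ has $k\asymp N$ eigenvalues of size at least $1/\|W_{(1)}^{-1}\|$, and its median eigenvalue is $O_*(1)$. The eigenvalues of $\tilde G$ are within a factor $e^{2\|v\|_\infty}$ of those of $W$. Thus $1/\hat q_1$ and $1/(1-\hat q_1)$ are $O_*(1)$, and so is $1/\hat{\mathcal I}$. Together with (A.12), this gives
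$$
\mathbb E\Big(\frac1{2\hat{\mathcal I}}-\frac1{2\mathcal I}\Big)_+\to0,\qquad\mathbb E\Big(\|\hat\theta-\theta\|^2-\frac1{2\hat{\mathcal I}}\Big)_+\to0 .
$$
The error does not depend on $x$, so we may take $x$ standard normal and independent of the $Y_i$. Theorem 3.1 then gives $\liminf\mathbb E\|\hat\theta-\theta\|^2\ge1/(2\mathcal I)$. Consequently, both $\|\hat\theta-\theta\|^2$ and $1/(2\hat{\mathcal I})$ converge to $1/(2\mathcal I)$ in $L^1$.

As the error is independent of $x$, relation (A.8) reduces to $\mathbb E\langle\hat\theta-\theta,\Pi\operatorname{diag}\eta\rangle=N-1$. With (A.7), this yields
$$
\mathbb E\Big\|\hat\theta-\theta-\frac{\Pi\operatorname{diag}\eta}{2N\mathcal I}\Big\|^2\to\frac1{2\mathcal I}-\frac1{\mathcal I}+\frac1{2\mathcal I}=0.\tag{A.13}
$$
The law of this vector is invariant under cyclic shifts, so each coordinate is $o_P(N^{-1/2})$.

By (F4), $N^{-1/2}(\Pi\operatorname{diag}\eta)_i$ has the law of
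$$
\frac{N^{-1/2}\sum_a(h_a-\bar h)(\chi_a-1)}{N^{-1}\sum_a\chi_a},
$$
where the $\chi_a$ are i.i.d. $\chi^2_1$ variables independent of $(h_a)$. By Lemma A.3, Proposition A.1 and Lyapunov's theorem, this converges to $\mathcal N(0,2\mathcal I)$. The asserted limit law follows. ∎

PROOF OF COROLLARY 3.1. Let $e=\hat\theta-\theta$. It is independent of $x$, and $\mathbb E\|e\|^2=O(1)$. The difference of the sample autocovariances is the sum of a quadratic term, bounded by $\|e\|^2/N$, and a term $N^{-1}b^\top\Pi x$. The vector $b$ is a function of $e$ with $\|b\|\le2\|e\|$. Since the spectral density is bounded, $\mathbb E(b^\top\Pi x)^2\le K\mathbb E\|e\|^2$. Both terms are therefore $O_P(N^{-1})$. The Yule–Walker estimators are smooth functions of finitely many autocovariances. ∎

## B Proofs of the results of Section 4

PROOF OF THEOREM 4.1. The right side of (2.1) is a constant multiple of $r^{1/\alpha}$. We rescale $\varrho_N$ so that the constant is one. Then
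$$
r=q^\alpha,\qquad sq^\alpha=1-q.\tag{B.1}
$$
The law $\mu$ is a positive free stable law. The parametrization below is of the kind given in Biane's appendix to Bercovici and Pata (1999).

(i) The function $Q(z)=\int w(w-z)^{-1}\mu(dw)$ maps the upper half-plane into itself, and $Q(-s)=q(s)$. Analytic continuation of (B.1) gives, with principal branches,
$$
\log z=\log(Q-1)-\alpha\log Q .\tag{B.2}
$$
Hence $Q$ takes values in the set where $\arg(Q-1)>\alpha\arg Q$. By the law of sines, this set is the Jordan domain
$$
\Omega=\Big\{\rho e^{i\phi}:\ 0<\phi<\frac\pi\alpha,\ 0<\rho<\frac{\sin\alpha\phi}{\sin(\alpha-1)\phi}\Big\}.
$$
Conversely, (B.2) defines a map from $\Omega$ into the upper half-plane. By the identity theorem, the two maps are mutually inverse. By Carathéodory's theorem, they extend to homeomorphisms of the boundaries.

Stieltjes inversion gives $\pi f(\ell)=\operatorname{Im}Q(e^\ell)$. The support of $f$ thus corresponds to the curved part of $\partial\Omega$, on which
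$$
\pi f=\frac{\sin\phi\,\sin\alpha\phi}{\sin(\alpha-1)\phi},\qquad\ell=\log\sin\phi+(\alpha-1)\log\sin(\alpha-1)\phi-\alpha\log\sin\alpha\phi .
$$
Substitution in (1.3) proves the formula. Since $\sin t/t$ decreases on $(0,\pi)$, we have $\pi f\le\alpha\phi/(\alpha-1)\le\pi/(\alpha-1)$. Hence $0<\int f^3\le(\alpha-1)^{-2}$.

(ii) Here $k=N$ and $\xi_i=(W^{-1})_{ii}$. By Lemma A.5, $\log(\xi_i/\mathbb E\xi_i)=\xi_i/\mathbb E\xi_i-1+O_*(1/N)$. By (A.9), (F4), Lemma A.1 and the bound $\|W^{-1}\|=O_*(1)$,
$$
\mathbb E\|\tilde\theta-\theta\|^2\to\frac{\operatorname{Var}_\mu(1/w)}{2(\int w^{-1}d\mu)^2}.
$$
As $s\to0$, relation (B.1) gives $r\to1$ and $(1-r)/s=q^\alpha(1-q^\alpha)/(1-q)\to\alpha$. Thus $\int w^{-1}d\mu=1$ and $\int w^{-2}d\mu=\alpha$. The limit is $(\alpha-1)/2$.

(iii) Put $h_*(w)=1-1/w$, so that $\int h_*\,d\mu=0$ and $\int h_*^2\,d\mu=\alpha-1$. By (A.5) and (B.1),
$$
\int\frac{h(w)}{w+s}\,\mu(dw)=-\frac{q(1-q)}s=-q^{1+\alpha}.
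$$
Letting $s\to0$ gives $\int hh_*\,d\mu=1$. By the Cauchy–Schwarz inequality, $(\alpha-1)\mathcal I(\alpha)\ge1$, with equality exactly when $h_*=(\alpha-1)h$.

Now $\int h_*\psi_s\,d\mu=q-r=q-q^\alpha$. By (A.5), equality is therefore equivalent to
$$
q-q^\alpha=(\alpha-1)(q-q^2)\qquad\text{for all }q\in(0,1).
$$
This holds if and only if $\alpha=2$.

When $\alpha=2$, the risk of $\tilde\theta$ tends to $1/(2\mathcal I)=1/2$. Its error depends only on $W$ and has the same cyclic symmetry as that of $\hat\theta$. Hence (A.13) and the argument after it apply to $\tilde\theta$, which proves the limit law. ∎
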